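\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hS}{\widehat{S}}

\title{Simultaneous Hypothesis Testing Using Two Negative Controls\\
and a Unimodal Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
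\maketitle

\begin{abstract}
Negative controls make it possible to control false discoveries without a
model for the null distribution. Existing guarantees ask the controls to
resemble the true nulls, and when about $\nu$ of $n$ hypotheses are false,
on the order of $n/\nu$ controls are needed. We show that one shape
assumption can replace both requirements: the null statistics are unimodal
about a common unknown point. They may be skewed, heavy-tailed and all
different. With two negative controls, we bound the false discovery
proportion of all rejection sets simultaneously, in finite samples and for
arbitrary non-null statistics. We then determine how many discoveries a
valid procedure can make with $o(n/\nu)$ controls, and show that our
procedure attains this number under a continuity condition on the non-null
density. In every location model with a continuous, positive, unimodal noise
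density and $\log n\ll\nu\le n/2$, it recovers the signals whenever an oracle
that knows the model can. At the boundary of recovery, not knowing the null
costs nothing for long-tailed noise. For normal noise we find the exact cost.
\end{abstract}

\section{Introduction}

Multiple testing procedures such as that of Benjamini and Hochberg (BH)
\cite{bh} depend on the far tail of the null distribution. In high-throughput
experiments this tail is seldom known. One remedy is to fit a parametric
empirical null, usually a normal distribution \cite{efron}. Another is to
learn the null from negative controls, that is, from units whose null
hypotheses are known to hold. Gao and Zhao \cite{gz} developed the second
approach through the rank of each statistic among the negative controls
(RANC).

Ranking needs no model, but it asks much of the controls. They must be
exchangeable with the true nulls, or err on the conservative side. They must
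also be numerous, since $m$ controls say almost nothing about tail
probabilities below $1/m$. Mary and Roquain \cite{mr} proved that, if the
null distribution is unrestricted, no procedure can match the BH oracle in
general unless $m$ grows with the number of hypotheses.

This paper shows that unimodality of the null is enough to remove both
demands. The controls are then needed only to locate the mode, and two of
them suffice. The information about the tail comes from the test statistics
themselves. We also determine exactly how much power this assumption can buy.

\subsection{Motivating example}

The proteomic study analyzed in \cite{gz} has one measurement of each protein
under treatment and one under control. The test statistic is their
difference. There are $n=740$ membrane proteins of interest, and $m=2067$
proteins from other parts of the cell serve as negative controls. Gao and
Zhao find that a normal distribution fits the controls poorly. For RANC at
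level $q$ with $n_1$ non-nulls, they recommend $m\ge 2n/(qn_1)$.

Two difficulties arise in studies of this type. First, the noise may vary
between proteins and between compartments of the cell, so the controls need
not represent the nulls. Second, the recommendation becomes hard to meet when
signals are rare. With $n=10^6$, $n_1=10^3$ and $q=0.1$, it calls for
$20{,}000$ controls.

A weaker statement is easier to defend. The difference of two independent
draws from one unimodal distribution is unimodal about zero \cite{hl},
whatever that distribution is. A batch effect shared by all proteins moves
the common mode to an unknown point. We ask what can be discovered from this
information alone.

\subsection{Overview of the proposed method}

Suppose an interval $J$ lies between an interval $I$ and the null mode. Per
unit length, we expect no more nulls in $I$ than in $J$. The nulls in $J$ are
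at most all the statistics in $J$, which we can count. Up to sampling error,
\[
  \text{number of nulls in } I
  \;\le\; \frac{\text{length of } I}{\text{length of } J}\times
  \text{number of test statistics in } J .
\]
Thus the statistics in $J$ act as conservative negative controls for those in
$I$. The best $J$ lies in a valley of the histogram, so we call the resulting
method the \emph{valley procedure}. We prove three things about it.

First, it controls the false discovery proportion in finite samples
(Theorem~\ref{thm:valid}). The nulls may be heterogeneous and locally
dependent, and the non-nulls may be chosen by an adversary who has seen them.

Second, it is asymptotically optimal. Theorem~\ref{thm:converse} gives an
explicit limit on the number of discoveries of any procedure that is valid
for all unimodal nulls, unless it has about as many controls as RANC needs.
Theorem~\ref{thm:power} shows that the valley procedure reaches this limit.
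Its error term does not involve the null distribution, and for Lipschitz
non-null densities it has the best possible order up to a logarithm.

Third, little or nothing is lost against an oracle in location models. For
every continuous, positive, unimodal noise density, the procedure recovers
the signals under exactly the same condition as an oracle that knows the
whole model (Theorem~\ref{thm:recovery}). Theorems~\ref{thm:long}
and~\ref{thm:normal} give the power at the boundary for long-tailed and for
normal noise.

\subsection{Literature review}

RANC p-values coincide with conformal p-values, and BH applied to them
controls the false discovery rate (FDR) \cite{bates,mr,gz}. Randomization
removes their lower limit $1/(m+1)$, but this is different from recovering
information about the null tail \cite{df}. Without controls, Roquain and
Verzelen \cite{rv} determined when the BH oracle can be mimicked if the null
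is normal with unknown mean and variance, or has a known shape and unknown
location. Another line of work assumes symmetry about a known center and uses
one tail to calibrate the other \cite{bc,acc}. We assume neither a known
shape nor symmetry.

Two papers are closest to ours. Barber and Samworth \cite[sec.~3.2]{bs} test
whether independent observations have nonincreasing densities on
$[0,\infty)$, which is our null hypothesis with a known mode and one tail.
They use the spacings of the data to build approximate compound p-values, for
which BH bounds a modified FDR by $1.93$ times the nominal level. They note
that their construction may be far from optimal. Arias-Castro and Jiang
\cite{acj}, extending \cite{ps}, show that the largest monotone component of
a density is its running infimum. They estimate this component and derive
confidence bounds from a confidence band for the density. Our least favorable
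null is a two-sided form of their component. What is new here is the optimal
power for testing, its attainment at all sparsity levels above $\log n$
together with finite-sample error control, and the comparison with the oracle.

We use several known tools. Inference on the shape of a density from interval
counts and spacings goes back at least to \cite{hs,dw}. The confidence
interval for the mode adapts one of Lanke \cite{lanke}. Simultaneous bounds on
false discoveries were developed in \cite{gw,gs}, and we extend bounds from
intervals to arbitrary sets by the interpolation of \cite{bnr}. Our converse
uses two explanations of one mixture, as do the lower bounds in \cite{rv,mr}.

\subsection{Outline and notation}

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:valid} defines the
procedure and states its validity. Section~\ref{sec:optimal} treats
optimality, and Section~\ref{sec:oracle} compares the procedure with an
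oracle. Section~\ref{sec:discussion} discusses limitations. All proofs are in
the Appendix.

We write $|I|$ for the length of an interval and $|\calR|$ for the size of a
finite set. For a function $\lambda$, we write $\lambda(I)=\int_I\lambda$. We
put $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The standard normal density and
distribution function are $\phi$ and $\Phi$.

\section{Setup and terminology}\label{sec:setup}

The hypotheses under investigation are indexed by $\calI=\{1,\dots,n\}$, and
the true nulls form an unknown subset $\calI_0$. We observe real test
statistics $T_1,\dots,T_n$ and negative control statistics
$T_{n+1},\dots,T_{n+m}$. For an interval $I$, let
\[
  R(I)=|\{i\in\calI:T_i\in I\}|,\qquad V(I)=|\{i\in\calI_0:T_i\in I\}|.
\]
A rejection set $\calR\subseteq\calI$ contains
$S(\calR)=|\calR\setminus\calI_0|$ true discoveries. Its false discovery
proportion is $\FDP(\calR)=|\calR\cap\calI_0|/\max(|\calR|,1)$. We fix
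$q,\alpha\in(0,1)$ and require
\begin{equation}\label{eq:fdp}
  \PP(\FDP>q)\le\alpha .
\end{equation}
This implies that the FDR, the expectation of the FDP, is at most $q+\alpha$.

\begin{definition}
A function is \emph{unimodal about $M$} if it is nondecreasing on
$(-\infty,M)$ and nonincreasing on $(M,\infty)$.
\end{definition}

When discussing power we use the two-group model. Independently over
$i\in\calI$, hypothesis $i$ is null with probability $\pi\in(0,1)$. Its
statistic has density $f_0$ if it is null and $f_1$ otherwise, where $f_0$ is
unimodal about $M$. The controls are an independent sample from $f_0$. We put
\[
  \nu=n(1-\pi),\qquad \lambda_0=n\pi f_0,\qquad \lambda=\lambda_0+\nu f_1 .
\]
So $\nu$ is the expected number of non-nulls, and $\lambda(I)=\EE R(I)$. The
validity results do not use this model.

\section{The empirical process perspective}\label{sec:valid}

\subsection{Locating the mode}

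We first need an interval $\hM=[M_-,M_+]$ that contains the null mode with
probability at least $1-\alpha/2$. If the mode is known, we take $\hM=\{M\}$.
Otherwise we use the negative controls, of which up to $k$ may be misselected.

Fix an integer $j$ with $k+2\le j\le m$, and let $[a,b]$ be a shortest
interval containing $j$ of the controls. With $l=j-k$, define
\begin{equation}\label{eq:mode}
  \hM=[a-\kappa(b-a),\;b+\kappa(b-a)],\qquad
  \kappa=\left\{\frac{2}{\alpha}\binom{m}{l}\right\}^{1/(l-1)}-1 .
\end{equation}

\begin{proposition}\label{prop:mode}
Suppose that $m-k$ of the controls are mutually independent and have
densities, not necessarily equal, that are unimodal about $M$. Then
$\PP(M\in\hM)\ge1-\alpha/2$.
\end{proposition}

The reason is that draws from a monotone density rarely form a tight cluster
far from the mode. The smallest case is $m=j=2$ and $k=0$. A few more controls
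shorten the interval considerably: for $\alpha=0.1$, $k=0$ and $j=m$, we have
$\kappa=19$ when $m=2$ and $\kappa\approx0.82$ when $m=6$.

\subsection{The valley procedure}

Let $D\ge1$ be an integer, with $D=1$ for independent nulls, and put
\[
  c=\sqrt2+\sqrt{D\log(4n^3/\alpha)} .
\]
For a bounded interval $I$, define
\begin{equation}\label{eq:Vhat}
  \hV(I)=\inf_J\left\{\sqrt{\frac{|I|}{|J|}}\,\Big(\sqrt{R(J)}+c\Big)+c\right\}^2 .
\end{equation}
The infimum is over intervals $J$ of positive length lying between $I$ and
$\hM$, and it is infinite if there are none. For $\calR\subseteq\calI$, define
\begin{equation}\label{eq:Shat}
  \hS(\calR)=\sup\sum_{u}\Big(|\{i\in\calR:T_i\in I_u\}|-\hV(I_u)\Big),
\end{equation}
where the supremum is over finite, possibly empty, families of disjoint
bounded intervals $I_u$. Adding one hypothesis to $\calR$ increases
$\hS(\calR)$ by an amount between $0$ and $1$.

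We call $\calR$ \emph{certified} if $\hS(\calR)\ge(1-q)|\calR|$. The valley
procedure rejects a certified set of the largest size. Equivalently, it makes
$r$ rejections, where $r$ is the largest integer with $\hat s(r)\ge(1-q)r$ and
\[
  \hat s(r)=\max_{|\calR|=r}\hS(\calR),\qquad r=0,\dots,n .
\]
It suffices to consider intervals whose endpoints are test statistics or
endpoints of $\hM$. Hence $\hat s$ can be computed in polynomial time by
dynamic programming along the ordered statistics.

\subsection{Validity}

\begin{theorem}\label{thm:valid}
Suppose the following conditions hold for some $M$:
\begin{enumerate}[label=(\alph*)]
\item the statistics $(T_i)_{i\in\calI_0}$ have densities whose sum is
  unimodal about $M$;
\item $\calI_0$ can be partitioned into at most $D$ groups such that the
  statistics within each group are mutually independent;
\item $\PP(M\in\hM)\ge1-\alpha/2$.
\end{enumerate}
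Then
\[
  \PP\big(S(\calR)\ge\hS(\calR)\text{ for all }\calR\subseteq\calI\big)\ge1-\alpha .
\]
In particular, every rule that rejects a certified set satisfies
\eqref{eq:fdp}.
\end{theorem}

The proof shows that the square root of the null count is within $c$ of the
square root of its mean, in all intervals at once.

\begin{remark}
Condition (a) holds if each null density is unimodal about $M$. Condition (b)
allows independent blocks of size at most $D$ with any dependence inside a
block. Nothing is assumed about the non-nulls or about how the nulls depend on
the other statistics. It is also enough that the conditions hold given a
latent variable, on which $M$ may depend. This covers shared batch effects and
the equicorrelated normal model in \cite{gz}.
\end{remark}

\begin{remark}
The analyst may choose among certified sets after seeing the data, for
instance by taking the largest one of the form $\{i:T_i\le t\}$. For one-sided
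hypotheses, one can restrict \eqref{eq:Shat} to intervals on the left of
$\hM$. Condition (a) is then needed only on $(-\infty,M)$, so nulls with modes
to the right of $M$ are allowed.
\end{remark}

\section{The least favorable null perspective}\label{sec:optimal}

\subsection{A limit for all procedures}

Consider the two-group model. The largest function below $\lambda$ that is
unimodal about $M$ is
\[
  \lambda_*(t)=\inf_{t\le x<M}\lambda(x)\quad(t<M),\qquad
  \lambda_*(t)=\inf_{M<x\le t}\lambda(x)\quad(t>M).
\]
It satisfies $\lambda_0\le\lambda_*\le\lambda$, and so
\begin{equation}\label{eq:excess}
  0\le\lambda-\lambda_*\le\nu f_1 .
\end{equation}
The test statistics cannot rule out that all of $\lambda_*$ is null. The
number of true discoveries among $r$ rejections that survive this explanation
is
\begin{equation}\label{eq:s}
  s(r)=\sup\left\{\int\omega\,(\lambda-\lambda_*):
  0\le\omega\le1,\ \int\omega\lambda\le r\right\},
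\end{equation}
where $\omega(t)$ is the probability of rejecting a statistic equal to $t$.
The function $s$ is continuous, concave and nondecreasing, with $s(0)=0$ and
$s\le\nu$. Define
\[
  r(q)=\max\{r\in[0,n]:s(r)\ge(1-q)r\}\le\frac{\nu}{1-q}.
\]

We compare the valley procedure with a broad class. Call a procedure
\emph{valid} if it satisfies \eqref{eq:fdp} in every two-group model whose
null density is unimodal about $M$. A valid procedure may be randomized and
may know $M$. It may use the fact that nulls and controls are identically
distributed. It may even be tailored to the model in which we evaluate it.

\begin{theorem}\label{thm:converse}
Let $R$ be the number of rejections of a valid procedure. In every two-group
model and for every $x>0$,
\[
  \PP\Big((1-q)R>s(R)+x\big(\sqrt R+\sqrt\nu\big)\Big)
  \le\alpha+\frac{m\nu}{n}+\frac3x .
\]
\end{theorem}

The term $m\nu/n$ bounds the chance that the controls distinguish the true
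null from the least favorable one.

\subsection{Attaining the limit}

Some regularity of $f_1$ is needed, because a very narrow gap in $\lambda$
can change $\lambda_*$ without being visible in the data. No regularity of
$f_0$ is needed.

\begin{theorem}\label{thm:power}
Let $h,\eta>0$ be such that $|f_1(x)-f_1(y)|\le\eta$ whenever $|x-y|\le3h$.
Put
\[
  \psi=\int (f_1\wedge\eta),\qquad K=\frac{\psi}{h\eta}.
\]
The following holds with probability at least $1-\alpha/(2n)$. If $M\in\hM$
and $f_1$ varies by at most $\eta$ on $\hM$, then
\begin{equation}\label{eq:oracle}
  \hat s(r)\ge s(r)-9\nu\psi-10c\sqrt{Kr}-19c^2K
  \qquad\text{for all }r=0,\dots,n .
\end{equation}
\end{theorem}

The condition on the variation over $\hM$ is automatic if the mode is known.
It also holds if the signals lie away from $\hM$. The proof divides the line
into cells of length $h$. The null density may change by any amount within a
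cell, but it can only increase toward the mode. We therefore match each cell
with its neighbor on the side of the mode, and only the variation of $f_1$
enters the error.

\begin{corollary}\label{cor:optimal}
Fix $q,\alpha,D$ and let $n\to\infty$ with $\nu/\log n\to\infty$. Let $f_0$ be
unimodal about $0$ and otherwise depend on $n$ arbitrarily. Let
$f_1=g(\cdot+\mu_n)$ for a fixed uniformly continuous density $g$. Suppose
that either $\hM=\{0\}$, or $|\mu_n|\to\infty$ and the interval
\eqref{eq:mode} is bounded in probability. Then, for every
$0<\varepsilon<q\wedge(1-q)$:
\begin{enumerate}[label=(\roman*)]
\item the valley procedure makes at least $r(q-\varepsilon)-\varepsilon\nu$
  rejections with probability at least $1-\alpha-o(1)$;
\item every valid procedure with $o(n/\nu)$ controls makes at most
  $r(q+\varepsilon)+\varepsilon\nu$ rejections with probability at least
  $1-\alpha-o(1)$.
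\end{enumerate}
\end{corollary}

In this sense two controls are as good as any number that is $o(n/\nu)$.

For a rate, suppose $f_1$ is $L$-Lipschitz and vanishes outside a set of
Lebesgue measure $W$. Put $\zeta=(LW^2c^2/\nu)^{1/3}$, and take $\eta=\zeta/W$
and $h=\eta/(3L)$. Then $\psi\le\zeta$ and $c^2K\le3\nu\zeta^2$. If
$\zeta\le1$ and $r\le2\nu$, the error in \eqref{eq:oracle} is at most
$91\zeta\nu$, which is of order $\nu^{2/3}(\log n)^{1/3}$. The next result
shows that no valid procedure can avoid a loss of order $\nu^{2/3}$.

\begin{proposition}\label{prop:rate}
There are a unimodal $f_0$ and a compactly supported Lipschitz $f_1$ such
that, for all $\pi\ge1/2$, $\nu\ge1$, $0<\varepsilon\le1/2$ and $x>0$, every
valid procedure satisfies
\[
  \PP\left((1-q)R>s(R)-\frac{\varepsilon(R\wedge\nu)}{7\nu^{1/3}}
  +x\big(\sqrt R+\sqrt{2\nu}\big)\right)
  \le\alpha+\frac{2m\nu}{n}+\frac3x+\varepsilon .
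\]
\end{proposition}

\begin{remark}
Controlling only the FDR does not remove the limit. By Markov's inequality, a
procedure with FDR at most $q$ is valid with $(q,\alpha)$ replaced by
$(q+\varepsilon,q/(q+\varepsilon))$. In the setting of
Corollary~\ref{cor:optimal}(ii), it therefore cannot make more than
$r(q+2\varepsilon)+\varepsilon\nu$ rejections with probability tending to one.
\end{remark}

\section{Comparison with the oracle}\label{sec:oracle}

We now ask how much is lost by not knowing the null. Throughout this section,
$f_0$ is a fixed continuous and positive density that is unimodal about $0$,
and
\begin{equation}\label{eq:location}
  f_1=f_0(\cdot+\mu_n),\qquad \mu_n>0,\qquad \pi\ge\tfrac12,\qquad
  \nu/\log n\to\infty .
\end{equation}
We fix $q\le1/2$, $\alpha$ and $D$. The valley procedure uses $m=2$ controls.
It is not told $f_0$, its mode, $\mu_n$ or $\pi$.

\subsection{Recovery}

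A hypothesis is \emph{misclassified} if it is a rejected null or an unrejected
non-null.

\begin{theorem}\label{thm:recovery}
Suppose that some sequence of procedures, which may depend on $f_0$, $\mu_n$
and $\pi$, misclassifies $o(\nu)$ hypotheses in expectation. Then for every
$\varepsilon>0$, with probability at least $1-\alpha-o(1)$:
\begin{enumerate}[label=(\roman*)]
\item the valley procedure has $\FDP\le q$ and rejects at least a fraction
  $1-\varepsilon$ of the non-nulls;
\item every maximizer of $2\hS(\calR)-|\calR|$ misclassifies at most
  $\varepsilon\nu$ hypotheses.
\end{enumerate}
\end{theorem}

The proof shows that the hypothesis is equivalent to
$(n/\nu)f_0(x-\mu_n)\to0$ for every $x$. For normal noise this reads
$\mu_n-\sqrt{2\log(n/\nu)}\to\infty$, in agreement with the sharp boundary for
a known null \cite{acr}.

For Student noise with $d$ degrees of freedom, it reads
$\mu_n\gg(n/\nu)^{1/(d+1)}$. If also $\mu_n\ll(n/\nu)^{1/d}$, then every
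half-line containing a fixed fraction of the non-nulls contains far more than
$\nu$ nulls. In this range the valley procedure succeeds while threshold rules
fail, including BH with the true null and RANC with any number of controls.

\begin{remark}
Some information about the mode is indispensable. Without controls,
exchanging the two groups in \eqref{eq:location} leaves the distribution of
the data unchanged and turns the FDP of a nonempty set into $1-\FDP$. A
procedure that satisfies \eqref{eq:fdp} in both models with $q<1/2$ makes a
rejection with probability at most $2\alpha$.
\end{remark}

\subsection{Long-tailed noise}

Define $s^\circ(r)$ and $r^\circ(q)$ like $s(r)$ and $r(q)$, with the true
$\lambda_0$ in place of $\lambda_*$. They describe the oracle of Sun and Cai
\cite{sc}, which ranks hypotheses by the local FDR $\lambda_0/\lambda$.

\begin{theorem}\label{thm:long}
Suppose that $f_0(t+x)/f_0(t)\to1$ as $t\to-\infty$ for every $x$, and that
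$\mu_n\to\infty$. Let $0<\varepsilon<q$. With probability at least
$1-\alpha-o(1)$, the valley procedure makes at least
$r^\circ(q-\varepsilon)-\varepsilon\nu$ rejections. With the same lower bound
on the probability, any procedure that satisfies \eqref{eq:fdp} in the true
model makes at most $r^\circ(q+\varepsilon)+\varepsilon\nu$ rejections.
\end{theorem}

The condition holds for all Student distributions. For such noise, knowing
the null gives no first-order gain even when the signals can be recovered only
in part.

\subsection{Normal noise}

For light tails there is a cost, and it can be computed. For $b\in\mathbb R$
and $r\ge0$, let $z$ be the largest number in $[0,b_+]$ with
$2\Phi(z)-1\le r$, and put
\[
  \sigma_b(r)=2\Phi(z)-1-2z\phi(b),\qquad
  \rho(q,b)=\max\{r\ge0:\sigma_b(r)\ge(1-q)r\}.
\]

\begin{theorem}\label{thm:normal}
Let $f_0=\phi$, $n/\nu\to\infty$ and $\mu_n=\sqrt{2\log(n/\nu)}+b$. Fix
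$\varepsilon>0$.
\begin{enumerate}[label=(\roman*)]
\item The valley procedure makes at least $(\rho(q,b)-\varepsilon)\nu$
  rejections, and any valid procedure with $o(n/\nu)$ controls makes at most
  $(\rho(q,b)+\varepsilon)\nu$, each with probability at least $1-\alpha-o(1)$.
\item $\rho(q,b)>0$ if and only if $b>\sqrt{2\log(1/q)}$.
\item If $b>0$ and $2\Phi(b)-1-2b\phi(b)>(1-q)\Phi(b)$, then with probability
  tending to one, the largest certified set of the form $\{i:T_i\le t\}$
  contains at least a fraction $\Phi(b)-\varepsilon$ of the non-nulls.
\end{enumerate}
\end{theorem}

The fraction $\Phi(b)$ is the best that a threshold rule can achieve with a
known null, since a threshold that captures a larger fraction has FDP tending
to one. Take $q=0.2$. For $b<1.79$, no valid procedure with few controls can
reliably find a positive fraction of the signals. For $b>2.12$, two controls
give the same limiting power as the best threshold rule with a known null.

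\section{Discussion}\label{sec:discussion}

Without a shape assumption, negative controls must describe the tail of the
null distribution. Under unimodality they need only locate its mode. They may
then be few, and their distributions may otherwise differ from those of the
nulls.

The approach has limits. It finds only signals that create a second mode in
the distribution of the test statistics. If they merely thicken a monotone
tail, then $s=0$, and Theorem~\ref{thm:converse} shows that one needs either
many controls or a stronger assumption. Also, unlike RANC, the procedure is
invariant only under affine maps. The analyst must choose a scale on which the
nulls are unimodal.

Our results are theoretical, and we report no numerical study. The constant
$c$ comes from a union bound. For $n=10^6$, $\alpha=0.1$ and $D=1$ we have
$c^2\approx66$, so the procedure as stated is meant for large screens. A
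scale-dependent calibration as in \cite{dw} may improve it at moderate sample
sizes. We have not determined the optimal power when $\nu=O(\log n)$ or when
$m$ is of the exact order $n/\nu$.

\appendix
\section{Technical proofs}

\subsection{Results in Section~\ref{sec:valid}}

\begin{proof}[Proof of Proposition~\ref{prop:mode}]
Put $\theta=\kappa/(1+\kappa)$. Fix $l$ of the $m-k$ controls in the
hypothesis, and let $X_1,\dots,X_l$ be their values minus $M$. Each density is
nonincreasing on $(0,\infty)$, so for $x>0$,
\[
  \PP(\theta x<X_u<x)\le(1-\theta)\PP(0<X_u<x).
\]
Summing over the index of the maximum and integrating over its value gives
\[
  \PP\Big(\min_uX_u>0,\ \min_uX_u>\theta\max_uX_u\Big)
  \le(1-\theta)^{l-1}\,\PP\Big(\min_uX_u>0\Big).
\]
The same holds for $-X_1,\dots,-X_l$. Hence, with probability at most
$(1+\kappa)^{-(l-1)}$, the $X_u$ have a common sign and
$\min|X_u|>\theta\max|X_u|$.

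If $M\notin\hM$, then $[a,b]$ lies on one side of $M$, and the distance from
$M$ to its nearer end exceeds $\theta$ times the distance to its farther end.
It contains at least $l$ of the $m-k$ controls, so the event above occurs for
some subset. A union bound gives
$\binom ml(1+\kappa)^{-(l-1)}=\alpha/2$.
\end{proof}

\begin{lemma}\label{lem:band}
Consider at most $n$ random variables with densities, partitioned into at most
$D$ groups of mutually independent variables. Let $N(I)$ be the number that
fall in $I$. With probability at least $1-\alpha/(2n)$,
\[
  \big|\sqrt{N(I)}-\sqrt{\EE N(I)}\big|\le c\qquad\text{for all intervals }I .
\]
\end{lemma}

\begin{proof}
Fix $I$ with $v=\EE N(I)>0$, and write $N=N(I)=N_1+\dots+N_D$ by groups. As in
\cite{janson}, H\"older's inequality gives, for real $\theta$,
\[
  \EE e^{\theta N}\le\prod_{g=1}^D\big(\EE e^{D\theta N_g}\big)^{1/D}
  \le\exp\{v(e^{D\theta}-1)/D\}.
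\]
Take $e^{D\theta}=a/v$ in Markov's inequality. Both $\PP(N\ge a)$ for $a>v$
and $\PP(N\le a)$ for $0<a<v$ are at most $\exp\{-(a\log(a/v)-a+v)/D\}$. From
$\log y\le y-1$ with $y=\sqrt{v/a}$, we get
$a\log(a/v)-a+v\ge(\sqrt a-\sqrt v)^2$. With $x=c-\sqrt2$, it follows that
\[
  \PP\big(|\sqrt N-\sqrt v|>x\big)\le2e^{-x^2/D}=\frac{\alpha}{2n^3}.
\]

Let $n'\ge1$ be the number of variables. Choose grid points
$-\infty=t_0<t_1<\dots<t_{n'}=\infty$ so that each $(t_{u-1},t_u)$ has expected
count $1$. Almost surely no variable equals a grid point. There are at most
$n^2$ pairs of grid points, so with probability at least $1-\alpha/(2n)$ the
deviation is at most $x$ on every interval between two of them. Any $I$ is
contained in such an interval with mean at most $\EE N(I)+2$. It also contains
one, possibly empty, with mean at least $\EE N(I)-2$. Changing a number by at
most $2$ changes its square root by at most $\sqrt2$, which proves the claim.
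\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
With probability at least $1-\alpha/2-\alpha/(2n)$, we have $M\in\hM$ and
Lemma~\ref{lem:band} holds for the null statistics. Work on this event. If $J$
lies between $I$ and $\hM$, it lies between $I$ and $M$. Condition (a) then
gives $\EE V(I)\le(|I|/|J|)\,\EE V(J)$. Therefore
\[
  \sqrt{V(I)}\le\sqrt{\frac{|I|}{|J|}}\sqrt{\EE V(J)}+c
  \le\sqrt{\frac{|I|}{|J|}}\Big(\sqrt{V(J)}+c\Big)+c .
\]
Since $V(J)\le R(J)$, we obtain $V(I)\le\hV(I)$ for all $I$. Each summand in
\eqref{eq:Shat} is thus at most the number of non-nulls of $\calR$ in $I_u$.
The intervals are disjoint, so $\hS(\calR)\le S(\calR)$.
\end{proof}

\subsection{Results in Section~\ref{sec:optimal}}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\PP_*$ be the two-group model with null proportion
$\pi_*=\int\lambda_*/n$, null density $\lambda_*/(n\pi_*)$, and non-null
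density proportional to $\lambda-\lambda_*$. If $\pi_*=1$, this is the global
null, where \eqref{eq:fdp} holds by letting the null proportion tend to one.
The test statistics have the same distribution under $\PP$ and $\PP_*$. The
new null density is at least $\pi f_0$, so it is within $1-\pi$ of $f_0$ in
total variation. Hence the distributions of all the data differ by at most
$m(1-\pi)=m\nu/n$. It suffices to prove the bound $\alpha+3/x$ under $\PP_*$.

Let $w=1-\lambda_*/\lambda$ where $\lambda>0$. Given the data and any
auxiliary randomness, the hypotheses are independently non-null under $\PP_*$,
with probabilities $w(T_i)$. So $S(\calR)$ has conditional mean
$\sum_{i\in\calR}w(T_i)$ and conditional variance at most $R/4$. It exceeds
this mean by more than $x\sqrt R$ with probability at most $1/(2x)$.

Put $N_u=|\{i\in\calI:w(T_i)>u\}|$. The supremum in \eqref{eq:s} is attained
by rejecting where $w$ is largest, with randomization at the boundary. Thus
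$s(r)=\int_0^1(r\wedge\EE N_u)\,du$, and
\[
  \sum_{i\in\calR}w(T_i)\le\int_0^1(R\wedge N_u)\,du
  \le s(R)+\int_0^1|N_u-\EE N_u|\,du .
\]
By \eqref{eq:excess}, $\operatorname{Var}N_u\le\EE N_u\le\nu/u$. The last
integral therefore has mean at most $2\sqrt\nu$, and it exceeds $x\sqrt\nu$
with probability at most $2/x$. Finally, $S(\calR)\ge(1-q)R$ with
$\PP_*$-probability at least $1-\alpha$, because the procedure is valid. A
union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Work on the event of Lemma~\ref{lem:band} for all $n$ test statistics:
\begin{equation}\label{eq:band}
  \big|\sqrt{R(I)}-\sqrt{\lambda(I)}\big|\le c\qquad\text{for all intervals }I .
\end{equation}
Assume the two conditions on $\hM$. The rest of the argument is deterministic.
We describe the construction to the left of $M$. The right side is its mirror
image, and sums over cells include both sides.

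Put $\delta=\nu\eta$. Since $\lambda_0$ is nondecreasing to the left of $M$,
\begin{equation}\label{eq:almost}
  \lambda(t)\le\lambda(x)+\delta\qquad\text{if }t\le x<M,
  \text{ and }x-t\le3h\text{ or }t\ge M_- .
\end{equation}
For $j\ge3$, define
\[
  I_j=[M_--jh,\;M_--(j-1)h),\quad z_j=M_--(j-2)h,\quad
  a_j=\lambda(I_j),\quad b_j=h\lambda_*(z_j).
\]
The point $z_j$ lies at distance $h$ to the right of $I_j$. Let $\calK$ index
the cells $I_j$ for which $f_1>2\eta$ somewhere in $I_{j+1}$. On such a cell
$f_1>\eta$. Hence $a_j>0$ and $|\calK|h\eta\le\psi$, that is, $|\calK|\le K$.

\textbf{Step 1: reduction to cells.} We bound $\lambda(t)-\lambda_*(t)$ in
three cases. If $f_1(t)\le2\eta$, it is at most $2\nu(f_1(t)\wedge\eta)$ by
\eqref{eq:excess}. If $f_1(t)>2\eta$ and $M_--3h\le t<M$, at most two
applications of \eqref{eq:almost} bound it by $2\delta=2\nu(f_1(t)\wedge\eta)$.

In the remaining case, $f_1(t)>2\eta$ and $t\in I_{j+1}$ for some $j\in\calK$.
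Since $z_j-t\le3h$, \eqref{eq:almost} gives
\[
  \lambda_*(t)\ge(\lambda(t)-\delta)\wedge\frac{b_j}{h},\qquad
  \lambda(t)\le\frac{a_j}{h}+\delta .
\]
Consequently,
\[
  \lambda(t)-\lambda_*(t)
  \le\delta+\Big(\Big(\lambda(t)\wedge\frac{a_j}{h}\Big)-\frac{b_j}{h}\Big)_+
  \le\delta+\Big(\lambda(t)\wedge\frac{a_j}{h}\Big)\Big(1-\frac{b_j}{a_j}\Big)_+ .
\]
Let $\omega$ be feasible in \eqref{eq:s}, and set
$\omega_j=a_j^{-1}\int_{I_{j+1}}\omega\,\{\lambda\wedge(a_j/h)\}\in[0,1]$.
Combining the three cases,
\[
  \sum_{j\in\calK}\omega_ja_j\le r,\qquad
  \int\omega\,(\lambda-\lambda_*)\le2\nu\psi+\sum_{j\in\calK}\omega_j(a_j-b_j)_+ .
\]

\textbf{Step 2: rounding.} Maximize the last sum over all $\omega_j\in[0,1]$
with $\sum\omega_ja_j\le r$. Filling the cells in increasing order of
$b_j/a_j$ gives a maximizer with at most one fractional coordinate. We claim
that dropping this coordinate costs at most $\nu\psi$.

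Indeed, $b_j\ge h\lambda_0(z_j)\ge\lambda_0(I_j)$, so
$a_j-b_j\le\nu h\sup f_1$. If $\calK$ is nonempty, then $\sup f_1>2\eta$.
Around any point where $f_1=B\ge2\eta$, we have $f_1\ge\eta$ up to distance
$3h(\lfloor B/\eta\rfloor-1)\ge hB/\eta$. Hence $hB\le\psi$, which proves the
claim.

We obtain a subset $\calK'\subseteq\calK$, with $b_j<a_j$ on $\calK'$, such
that
\begin{equation}\label{eq:cells}
  \sum_{j\in\calK'}a_j\le r,\qquad
  \sum_{j\in\calK'}(a_j-b_j)\ge s(r)-3\nu\psi .
\end{equation}

\textbf{Step 3: certification.} For $j\in\calK'$, choose $x\in[z_j,M)$ with
$\lambda(x)\le b_j/h+\delta$. Put $x'=x\wedge M_-$ and $J=[x'-h,x')$. Since
$x'\ge z_j$, the interval $J$ lies between $I_j$ and $\hM$, and $|J|=|I_j|$. By
\eqref{eq:almost}, $\lambda\le\lambda(x')+\delta\le\lambda(x)+2\delta$ on $J$.
Thus $\lambda(J)\le b_j+3h\delta$. Now \eqref{eq:Vhat} and \eqref{eq:band} give
\[
  \hV(I_j)\le\big(\sqrt{b_j+3h\delta}+3c\big)^2
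  \le b_j+6h\delta+6c\sqrt{a_j}+18c^2,
\]
where we used $b_j<a_j$ and $6c\sqrt{3h\delta}\le3h\delta+9c^2$. Also, by
\eqref{eq:band},
\[
  a_j-2c\sqrt{a_j}\le R(I_j)\le a_j+2c\sqrt{a_j}+c^2 .
\]

Let $\calR$ consist of the hypotheses whose statistics fall in the cells of
$\calK'$. We have $Kh\delta=\nu\psi$, and
$\sum_{\calK'}\sqrt{a_j}\le\sqrt{Kr}$ by the Cauchy--Schwarz inequality.
Together with \eqref{eq:cells}, this yields
\[
  \hS(\calR)\ge s(r)-9\nu\psi-8c\sqrt{Kr}-18c^2K,\qquad
  |\calR|\le r+2c\sqrt{Kr}+c^2K .
\]
Add or remove hypotheses until $|\calR|=r$. Additions do not decrease $\hS$,
and each removal decreases it by at most $1$. This proves \eqref{eq:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Fix $\eta>0$ and choose $h$ by the uniform continuity of $g$. Then $\psi$ and
$K$ do not depend on $n$, and $\psi\to0$ as $\eta\to0$. A uniformly continuous
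density vanishes at infinity, so $f_1$ varies by at most $\eta$ on $\hM$ with
probability tending to one. Also $c^2=O(\log n)=o(\nu)$. Theorem~\ref{thm:power}
therefore shows that, for all fixed $C,\xi>0$,
\begin{equation}\label{eq:op}
  \PP\big(M\in\hM,\text{ and }\hat s(r)<s(r)-\xi\nu\text{ for some }r\le C\nu\big)\to0 .
\end{equation}

For (i), we may assume $r(q-\varepsilon)>\varepsilon\nu$. Let
$r=\lfloor r(q-\varepsilon)\rfloor\le\nu/(1-q)$. Concavity gives
$s(r)\ge(1-q+\varepsilon)r$. By \eqref{eq:op} with $\xi=\varepsilon^2/2$, a set
of size $r$ is certified with probability at least $1-\alpha/2-o(1)$.

For (ii), if $R>r(q+\varepsilon)+\varepsilon\nu$, then
$(1-q)R-s(R)>\varepsilon R$ and $R>\varepsilon\nu$. For large $\nu$, this
implies the event in Theorem~\ref{thm:converse} with $x=\nu^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $M=0$ and let $f_0$ be uniform on $(0,1)$. Let $g$ interpolate the points
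$(-4,0)$, $(-2,2)$, $(-1,1)$, $(0,2)$, $(2,0)$ linearly and vanish outside
$[-4,2]$. Take $f_1=g/7$. Then $\lambda-\lambda_*$ equals $\nu(g-1)/7$ on
$[-3,-1]$ and is zero elsewhere.

Put $\Delta=\varepsilon\nu^{-1/3}\le1/2$, and obtain $\tilde g$ by raising $g$
to $1+\Delta$ on $[-1-\Delta,-1+\Delta]$. Consider the two-group model with the
same $f_0$ and
\[
  \tilde\nu=\nu(1+\Delta^2/7)\le2\nu,\qquad
  \tilde\lambda=(n-\tilde\nu)f_0+\nu\tilde g/7 .
\]
The Kullback--Leibler divergence of its data from those of the first model is
at most
\[
  \int\frac{(\tilde\lambda-\lambda)^2}{\lambda}
  \le\frac{2\nu\Delta^3}{21}+\frac{\nu^2\Delta^4}{49\,n\pi}
  \le\nu\Delta^3=\varepsilon^3 .
\]
By Pinsker's inequality, the total variation distance is at most $\varepsilon$.

In the second model, $\tilde\lambda-\tilde\lambda_*$ equals
$\nu(g-1-\Delta)_+/7$ on $[-3,-1]$ and is zero elsewhere. Where it is positive,
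$\tilde\lambda=\lambda$. Let $A$ be the largest subinterval of $[-3,-1]$
centered at $-2$ with $\lambda(A)\le r$. In both models it is optimal in
\eqref{eq:s} to reject where $g$ is largest within $[-3,-1]$. Since
$|A|\ge2\wedge\{7r/(2\nu)\}$,
\[
  s(r)-\tilde s(r)=\frac\nu7\int_A\{(g-1)\wedge\Delta\}
  \ge\frac{\nu\Delta}{7}(1\wedge|A|)\ge\frac{\Delta(r\wedge\nu)}{7}.
\]
Apply Theorem~\ref{thm:converse} in the second model and transfer the bound to
the first.
\end{proof}

\subsection{Results in Section~\ref{sec:oracle}}

We center the coordinates at the signals and divide by $\nu$. Define
\[
  \gamma_n(x)=\frac{\lambda_0(x-\mu_n)}{\nu},\qquad
  g_n(x)=\frac{\lambda(x-\mu_n)}{\nu}=f_0(x)+\gamma_n(x),\qquad
  g_n^*(x)=\frac{\lambda_*(x-\mu_n)}{\nu}.
\]
On $(-\infty,\mu_n)$, the function $\gamma_n$ is nondecreasing and
$g_n^*(x)=\inf_{x\le y<\mu_n}g_n(y)$. By \eqref{eq:excess},
$0\le g_n-g_n^*\le f_0$. The density $f_0$ is uniformly continuous, and the
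distribution of $\hM$ does not depend on $n$. Hence
Corollary~\ref{cor:optimal} and \eqref{eq:op} apply whenever $\mu_n\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
The smallest expected number of misclassifications is that of the Bayes rule,
$\nu\int(\gamma_n\wedge f_0)$. So the hypothesis says that
$\int(\gamma_n\wedge f_0)\to0$. Since $\gamma_n(x)\ge f_0(x-\mu_n)$ and $f_0$ is
positive and continuous, this forces $\mu_n\to\infty$. For fixed $x$ and large
$n$, we then have $\gamma_n\ge\gamma_n(x)$ on $[x,x+1]$, and so
$\gamma_n(x)\to0$. Conversely, pointwise convergence of $\gamma_n$ to zero
implies the hypothesis by dominated convergence.

Fix $0<B<y$. The integral of $g_n$ over $[-B,B]$ tends to $\int_{-B}^Bf_0<1$.
On this interval, $g_n^*\le g_n(y)=f_0(y)+o(1)$. Hence
\[
  \liminf_n\frac{s(\nu)}{\nu}\ge\int_{-B}^Bf_0-2Bf_0(y).
\]
Letting $y\to\infty$ and then $B\to\infty$ gives $s(\nu)/\nu\to1$.

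Fix $0<\xi<q$, and let $n_1$ be the number of non-nulls. Combine
\eqref{eq:op}, the proof of Theorem~\ref{thm:valid} conditional on $\calI_0$,
and Chebyshev's inequality. With probability at least $1-\alpha-o(1)$, we have
$\hS\le S$, $n_1\le(1+\xi)\nu$, and $\hat s(r)\ge(1-\xi)\nu$ for all integers
$r\in[\nu,2\nu]$.

On this event, for large $n$, a set of size $\lfloor(1-\xi)\nu/(1-q)\rfloor$ is
certified. The set $\calR$ rejected by the valley procedure therefore satisfies
$S(\calR)\ge(1-q)|\calR|\ge(1-\xi)\nu-1$. This proves (i) for small $\xi$. For
(ii), any set $\calR$ misclassifies $n_1-2S(\calR)+|\calR|$ hypotheses. For a
maximizer of $2\hS(\calR)-|\calR|$, this is at most
\[
  n_1-2\hat s(\lceil\nu\rceil)+\lceil\nu\rceil\le3\xi\nu+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We first show that
\begin{equation}\label{eq:free}
  \sup_{r\le2\nu}\{s^\circ(r)-s(r)\}=o(\nu).
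\end{equation}
It suffices to consider subsequences along which
$\gamma_n(0)\to\gamma\in[0,\infty]$. By the tail condition,
$\gamma_n(x)\to\gamma$ for every $x$.

Suppose $\gamma<\infty$. For fixed $x<y$ and large $n$,
\[
  0\le g_n^*(x)-\gamma_n(x)\le f_0(y)+\gamma_n(y)-\gamma_n(x)\to f_0(y).
\]
Letting $y\to\infty$ shows that $g_n^*-\gamma_n\to0$ pointwise. This difference
is at most $f_0$, so its integral tends to zero. That gives \eqref{eq:free}.

Suppose $\gamma=\infty$. For fixed $B$ and large $n$,
\[
  \frac{s^\circ(2\nu)}{\nu}\le\int_{|x|>B}f_0+\frac{2\sup f_0}{\gamma_n(-B)} .
\]
Letting $n\to\infty$ and then $B\to\infty$ again gives \eqref{eq:free}.

If $r^\circ(q-\varepsilon)\le\varepsilon\nu$, the first assertion is trivial.
Otherwise \eqref{eq:free} gives $r(q-\varepsilon/2)\ge r^\circ(q-\varepsilon)$
for large $n$, and Corollary~\ref{cor:optimal}(i) applies. For the second
assertion, repeat the proofs of Theorem~\ref{thm:converse} and
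Corollary~\ref{cor:optimal}(ii) with $\lambda_0$ in place of $\lambda_*$. Then
$\PP_*=\PP$, so only validity in the true model is used and the term $m\nu/n$
does not arise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Put $\tau_n=\sqrt{2\log(n/\nu)}$. Then
$\gamma_n(x)=\pi\,\phi(x-b)\,e^{(x-b)\tau_n}$, which tends to $0$ for $x<b$ and
to $\infty$ for $x>b$.

Fix $x<b$. Evaluating $g_n$ at $x$ and at points just below $b$ gives
$\limsup g_n^*(x)\le\phi(x)\wedge\phi(b)$. For $\xi>0$, we have
$g_n\ge\phi(x)\wedge\phi(b+\xi)$ on $[x,b+\xi]$, and
$g_n\ge\gamma_n(b+\xi)\to\infty$ on $[b+\xi,\mu_n)$. So
$g_n^*(x)\to\phi(x)\wedge\phi(b)$. By dominated convergence,
\[
  g_n-g_n^*\to(\phi-\phi(b))_+\qquad\text{in }L^1(-\infty,b).
\]
Let $0\le\omega\le1$ satisfy $\int\omega g_n\le r$. Then
$\int\omega\phi\le r$, and for $b+\xi<B<\mu_n$,
\[
  \int_b^\infty\omega\,(g_n-g_n^*)\le\xi+\frac{r}{\gamma_n(b+\xi)}+1-\Phi(B).
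\]
Subject to $\int\omega\phi\le r$, the integral
$\int_{-\infty}^b\omega\,(\phi-\phi(b))_+$ is maximized by the indicator of
$[-z,z]$, where $z$ is as in the definition of $\sigma_b(r)$. Its maximum is
$\sigma_b(r)$. Hence $\limsup s(\nu r)/\nu\le\sigma_b(r)$. Indicators of
slightly shorter intervals give the reverse inequality, so
$s(\nu r)/\nu\to\sigma_b(r)$.

If $b\le0$, then $\sigma_b=0$. If $b>0$, then $\sigma_b(r)/r$ decreases
continuously and strictly from $1-e^{-b^2/2}$ to $0$ on $(0,\infty)$. This
proves (ii). It also shows that $\rho(\cdot,b)$ is continuous and that
$r(q')/\nu\to\rho(q',b)$ for every $q'\in(0,1)$. Now (i) follows from
Corollary~\ref{cor:optimal}.

For (iii), choose $\xi>0$ so small that $y=b-2\xi$ satisfies
\[
  y>0,\qquad \Phi(y)>\Phi(b)-\varepsilon,\qquad
  2\Phi(y)-1-2y\phi(y)>(1-q)\Phi(y).
\]
Let $I=[-y-\mu_n,\,y-\mu_n]$, $J=(y-\mu_n,\,y+\xi-\mu_n)$ and
$\calR=\{i\in\calI:T_i\le y-\mu_n\}$. With probability tending to one, $J$ lies
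between $I$ and $\hM$. The expected number of nulls to the left of the right
end of $J$ is at most $n\Phi(-\tau_n-\xi)=o(\nu)$. By Chebyshev's inequality,
in probability,
\[
  \frac{|\calR|}{\nu}\to\Phi(y),\qquad
  \frac{R(I)}{\nu}\to2\Phi(y)-1,\qquad
  \frac{R(J)}{\nu}\to\int_y^{y+\xi}\phi\le\xi\phi(y).
\]
Since $c^2=o(\nu)$, we get $\hV(I)/\nu\le2y\phi(y)+o_{\PP}(1)$. As
$\hS(\calR)\ge R(I)-\hV(I)$, the set $\calR$ is certified with probability
tending to one. The fraction of non-nulls that it contains tends to $\Phi(y)$
in probability, and the largest certified set of this form contains $\calR$.
\end{proof}

\end{document}
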